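# First Fit with Requests for $n$ or $n+1$ Ranked Servers Wastes at Least $\lambda^{n/(n+2)-o(1)}$ Servers

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study an $M/M/\infty$ system with ranked servers in which customers need either $n$ or $n+1$ consecutive servers and take the first idle run that fits. Here $n\ge2$ is fixed, and both arrival rates are proportional to $\lambda$. We prove that, in equilibrium as $\lambda\to\infty$, the expected number of wasted servers is at least $\lambda^{n/(n+2)-o(1)}$. With a single request size the waste is only $\lambda^{1/2+o(1)}$. The known bound $o(\lambda)$ for two sizes therefore cannot be improved to $O(\lambda^{1-c})$ with an absolute constant $c>0$. We also prove that the location of an arriving small customer approaches its uniform limit more slowly, by a power of $\lambda$, than it does for a single size. All our results are lower bounds.

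**Keywords:** Queueing theory, dynamic storage allocation, first fit, Hammersley's process.

**Subject Classification:** 60K25, 60K35, 90B22

## 1. Introduction

Fix an integer $n\ge2$ and a real number $\beta>0$. Servers numbered $0,1,2,\ldots$ stand in a row from left to right. *Small* customers, who need $n$ consecutive servers, arrive in a Poisson stream of rate $\lambda$. *Large* customers, who need $n+1$, arrive in an independent Poisson stream of rate $\beta\lambda$. Each customer takes the leftmost idle servers that will do, and holds them for an independent exponential time of mean $1$. This is the *first-fit* rule of dynamic storage allocation, with servers in the role of memory cells.

We study two random variables in equilibrium. The first is the number $L$ of servers up to and including the last one taken by an arriving small customer. The second is the number $W$ of idle servers among the first $n\lfloor\lambda\rfloor$. Except with exponentially small probability more than $n\lambda$ servers are busy, and then $W$ is at most the *wasted space*, the number of idle servers to the left of the last busy one.

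The system in which every customer needs one server is well understood. Newell [N] observed that $L/\lambda$ is nearly uniform on $[0,1]$. Eschenfeldt, Gross and Pippenger [E1] bounded the error in this approximation, obtaining
$$\Pr[L>\lambda]=O(\lambda^{-1/2}),\qquad \mathrm{Ex}[L^m]=\frac{\lambda^m}{m+1}+\frac{m\lambda^{m-1}\log\lambda}{2}+O(\lambda^{m-1}).\tag{1.1}$$
Coffman, Kadota and Shepp [C1] showed that the expected wasted space is $O(\sqrt{\lambda\log\lambda})$, and Aldous [A1] found its typical order to be $\sqrt{\lambda\log\log\lambda}$.

Much less is known for several sizes. Coffman, Kadota and Shepp [C2] conjectured that first fit still wastes $o(\lambda)$. Coffman and Leighton [C3] showed that every rule wastes $\Omega(\sqrt{\lambda\log\log\lambda})$. They also gave a different rule that wastes $O(\sqrt\lambda\log^{3/4}\lambda)$, which is optimal for many size distributions. Recently Ernst, Stolyar and Wang [E2] proved, for any finite set of sizes and some infinite ones, that on the scale $\lambda$ first fit sorts the customers by size and leaves no gaps. In our system this means that $\mathrm{Ex}[W]=o(\lambda)$ and that $L/n\lambda$ tends to the uniform distribution. Their theorem gives no rate. We know of no published lower bound for first fit in this model that exceeds $\sqrt\lambda$ by a power of $\lambda$.

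We shall show that the square-root behavior of a single size does not persist.

**Theorem.** *For fixed $n\ge2$, $\beta>0$ and $m\ge1$, as $\lambda\to\infty$,*
$$\mathrm{Ex}[W]\ge\lambda^{n/(n+2)-o(1)},\tag{1.2}$$
$$\Pr[L>n\lambda]\ge\lambda^{-1/(n+2)-o(1)},\tag{1.3}$$
$$\mathrm{Ex}[L^m]\ge\frac{(n\lambda)^m}{m+1}+\lambda^{m-2/(n+2)-o(1)}.\tag{1.4}$$

Thus for every $n\ge3$ first fit wastes more than the rule of [C3] by a power of $\lambda$, and the exponent in (1.2) tends to $1$ as $n$ grows.

Let $M_y$ be the number of small customers lying wholly in $[0,y)$. Put $\Delta_y=y/n-M_y$ and $\Delta=\Delta_{n\lfloor\lambda\rfloor}$. The theorem will follow from the estimate
$$\mathrm{Ex}[\Delta]\ge\lambda^{(n+1)/(n+2)-o(1)}.\tag{1.5}$$

The exponent has a simple heuristic explanation. Suppose the customers were almost perfectly sorted, and look near server $n\lambda(1-p)$, which a fraction $p$ of the small customers pass. A vacancy there lasts about $1/\lambda p^2$. At about this rate per server, two adjacent small vacancies are seized by one large customer, and a place is lost. To regain a place, small customers must take $n$ large vacancies close together at nearly the same time, so that the $n$ leftover servers can unite. This happens at a rate of about $p^n$ per server. Losses exceed gains when $p\ll\lambda^{-1/(n+2)}$, so the customers cannot be sorted there.

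The difficulty is that the large customers might gather in rare long runs, where leftover servers unite much more easily. To exclude this we compare the motion of the small customers with Hammersley's process [H]. The description of that process by increasing chains of points is taken from Aldous and Diaconis [A2] and Seppäläinen [S]. The observation that small customers evict large ones is also used in [E2]. Apart from standard martingale facts, we use one outside result [H, L, V]:

> The longest increasing chain of a unit-rate Poisson process in a rectangle of area $A$, divided by $\sqrt A$, tends to $2$ in probability as $A\to\infty$.

Section 2 is deterministic. Section 3 assumes that (1.5) fails and describes the resulting flow of vacancies. Sections 4 to 6 exclude long runs of large customers, and Section 7 reaches a contradiction. Section 8 deduces the theorem from (1.5).

## 2. The Slots

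In this section we set up a way of counting places, and derive inequality (2.1) below.

A *gap* is a maximal run of idle servers. It is a *splinter* if its length is less than $n$, *open* if its length is at least $n$, and *wide* if its length is at least $n+1$. Three kinds of event will matter.

- A *collision* is the departure of a customer adjacent to an open gap.
- A *conversion* is the arrival of a small customer in a wide gap.
- A *contact* is either a conversion in a gap of length at least $2n$, or the departure of a customer separated by a splinter from a small customer on the left. In both cases we locate it at the first server of the small customer.

Arrivals go to the left ends of gaps, so a splinter just to the right of a small customer dates from that customer's arrival. Hence each contact belongs to a conversion at the same location, and each conversion has at most one contact.

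We give each customer a *slot* at its first server. A gap $[z,z+g)$ has *vacant* slots at $z+(n+1)j$ for $0\le j<\phi(g)$, where
$$\phi(g)=\left\lfloor\frac{g+1}{n+1}\right\rfloor.$$
Write $x(A)$ for the position of slot $A$, and $A^-$, $A^+$ for its left and right neighbors. Consecutive slots are between $n$ and $2n$ apart. The distance is $n$ only after a small customer or after the last slot of a gap.

We define the *slack* $w(A)$ as follows. If $A^-$ is occupied, $w(A)$ is the length of the splinter just before $A$, or $0$ if there is none. If $A^-$ is vacant, $w(A)=\max\{0,\,x(A)-x(A^-)-n-1\}$. Always $w(A)\le n-1$. A slot with positive slack is *loose*. Vacant slots and newly occupied slots are not loose.

An event alters slots only within one gap, the one that it forms or the one that receives the arrival. We match the old and new slots there in order from the left. An unmatched new slot is *born*, and an unmatched old slot *dies*. The following rules hold.

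**(S1)** At most one slot is born in any event. In a collision at most one slot dies, and none moves right by more than $2$. In other events no slot dies or moves right.

**(S2)** An arrival other than a conversion changes no position and no slack, and causes no birth.

**(S3)** A departure from $A$ other than a collision moves $A$ left by $w(A)$ and leaves it without slack. The slack of $A^+$ becomes at most the former $w(A)+w(A^+)$. A birth requires $w(A)+w(A^+)\ge n$, and hence that both slots be loose.

**(S4)** A conversion in a gap with one slot $A$ causes a birth if $w(A^+)=n-1$. Otherwise it merely increases $w(A^+)$ by $1$.

For (S1), suppose that a customer between gaps of lengths $g_1,g_2\ge0$ leaves a gap of length $g$. Then $0\le\phi(g)-\phi(g_1)-\phi(g_2)\le2$. The bound on moves follows from $g_1\ge(n+1)\phi(g_1)-1$ and the fact that the customer has length at least $n$. The remaining assertions follow directly from the definitions.

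Let each slot *claim* the $n+1$ servers beginning at its position. The *charge* of a server is the number of claims on it, less one. It is $+1$ at a slot whose predecessor is at distance $n$, it is $-1$ at an unclaimed server, and it is $0$ otherwise. Busy servers have non-negative charge. Write $C_t[u,v)$ for the total charge of $[u,v)$ at time $t$.

The *trail* of a slot at time $t$ is traced backward in time. We stay with the current slot until we reach an event at which it moved or was born. We then pass to the nearest slot on its left that neither moved nor was born at that event. In forward time, the position $x(s)$ of the trail is a non-decreasing step function. A contact is *on* the trail if the trail switches slots at that event.

Let $r(s)\ge x(s)$ be a non-decreasing integer step function on $[t',t]$ that jumps only from positions to the right of the trail. Define its *gain* as the total charge that it crosses in its jumps, plus the number of contacts at which a slot moves from $r$ to $r-1$. We claim that
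$$C_t[x(t),r(t))\ \ge\ C_{t'}[x(t'),r(t'))+\text{gain}-\#\{\text{contacts on the trail}\}-O(1+\#\{\text{collisions}\}).\tag{2.1}$$
Here we count the collisions during $[t',t]$ that form a gap meeting $[x(t'),r(t)]$.

To prove this, let $\omega(z)=\min\{n+1,\max\{z,0\}\}$ and
$$G(A,r)=\sum_{S:\ x(S)\ge x(A)}\omega(r-x(S))-(r-x(A)).$$
This differs from $C[x(A),r)$ by at most $1$, and a jump of $r$ changes it by the charge crossed. While $A$ stays fixed, (S1) shows that $G$ decreases only at collisions, and then by $O(1)$. A move from $r$ to $r-1$ adds $1$ to it.

Now suppose that the trail switches, in forward time, from $A'$ to $A$. The changed slots are vacant and lie in one gap, so all spacings from $A'$ to $A$ are $n+1$, except possibly the first. The first is $n$ only if $A'$ holds a small customer and the first slot of the following gap has just moved or been born. That event is a contact. Thus the switch lowers $G$ by at most $1$, and only at a contact. This proves (2.1).

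## 3. The Vacancies

In this section we choose a part of the row to examine, and estimate the rates of collisions and conversions there.

Fix $0<\eta\le1/100$ and put $\varepsilon=\eta/(100n)$. Until the end of Section 7 we suppose, for a contradiction, that
$$\mathrm{Ex}[\Delta]\le\lambda^{(n+1)/(n+2)-2\eta}\tag{3.1}$$
along a sequence of $\lambda$ tending to infinity. Put
$$\ell=\log\lambda,\quad p_0=\lambda^{-1/(n+2)-\eta},\quad T=\lambda^{1-4\varepsilon}p_0^2,\quad b=\lambda^{\eta/2}p_0T,\quad H=\ell^3T.$$
We suppress the rounding of lengths to integers. Constants may depend on $n,\beta,\eta$, and $\tilde O$ also hides a fixed power of $\ell$.

Let $\delta_t(I)$ be the number of servers in $I$ not held by small customers at time $t$. Then $\delta_t[0,n\lfloor\lambda\rfloor)\le n\Delta$. Average over $y_0$ between $n\lambda(1-2p_0)$ and $n\lambda(1-3p_0/2)$, and sum over powers of two $X$. By (3.1) and stationarity, some $y_0$ satisfies
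$$\mathrm{Ex}\Big[\max_{1\le X\le H}\ \delta_t[y_0-X,y_0)/X\Big]=\tilde O(\lambda^{-\eta})\quad\text{for every }t.\tag{3.2}$$

The *zone* consists of the servers within $3H$ of $y_0$. Let $y_1=y_0-4H$, and let $y$ be the first multiple of $n$ beyond $y_0+4H$. Put
$$p=1-\frac{y}{n\lambda},\qquad \nu=\frac{\ell^2}{\lambda p^2},\qquad \tau=p^{-1/10},\qquad D=\lambda^{4\varepsilon}.$$
Then $p_0\le p\le2p_0$, and
$$\nu\le p^{3/2},\qquad p^n\le\lambda^{-\eta}\nu,\qquad \nu T=\tilde O(\lambda^{-4\varepsilon}),\qquad H=o(\lambda^{1-\varepsilon}p).\tag{3.3}$$

By (3.1), with probability $1-o(1)$ we have $\Delta_y\le\lambda^{1-\eta/2}p$ at time $-3\tau$. We condition on this event from now on, which preserves (3.2).

A probability is *negligible* if it is smaller than every power of $\lambda$. An event holds *with overwhelming probability* (w.o.p.) if its complement is negligible. All our counts of events have polynomially bounded second moments, so negligible events can be ignored in their expectations.

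Let $V_z$ be the number of additional small customers that would fit in $[0,z)$. Let $Y$ be the number of additional large customers that would fit in $[0,y)$. Call a state *calm* if
$$\Delta_y\le\lambda^{1-\varepsilon}p,\qquad V_y\le\ell^2/p,\qquad Y\le\ell^2.$$
We shall show that the following hold w.o.p. in $[0,y)$ throughout the period $[-2\tau,2T]$.

**(V1)** The state is calm. In every interval of length $\nu$ there is a time with $V_y=0$, and in every interval of length $\ell^2/\lambda$ there is a time with $Y=0$.

**(V2)** No customer stays longer than $\ell^2$. Each server changes state at most $\ell^2$ times per unit time. There are $O(\ell^2)$ events in every interval of length $\ell^2/\lambda$.

**(V3)** In every unit interval of time, any $\ell^2$ consecutive servers include a customer who stays throughout.

**(V4)** In every interval of length $\nu$, the time spent with $V_{y_1}\le\ell^3$ is $\tilde O(p\nu)$.

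By (V3), gaps in the zone have length at most $\ell^2$, and a trail moves at most $\ell^2$ per unit time.

Call a customer *regular* if it is small, lies in $[0,y)$ and adjoins no idle server. There are at most $\lambda(1-p)$ regular customers. Their departures raise $V_y$ by $1$ and leave $Y$ unchanged. There are $O(\Delta_y+1)$ other customers meeting $[0,y)$, whom we call *irregular*. Their departures raise $V_y$ and $Y$ by at most $2$. Arrivals raise neither quantity. Each small arrival lowers a positive $V_y$ by $1$, and each large arrival lowers a positive $Y$ by $1$.

Hence, until $\Delta_y$ first exceeds $\lambda^{1-\varepsilon}p$, the processes
$$\exp\big(pV_y/4+\lambda p^2t/8\big)\quad\text{and}\quad\exp\big(Y+\beta\lambda t/2\big)$$
are supermartingales while $V_y>0$ and $Y>0$, respectively. So w.o.p. the initial excursions from zero end within unit time, with $V_y=O(\lambda^{1-\eta/2}p)$, and all later excursions obey the bounds on height and duration in (V1).

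To control $\Delta_y$, let $Q$ be the number of slots in $[0,y)$. The spacing of the slots gives $y\ge(n+1)Q-M_y-V_y-O(1)$, whence
$$\Delta_y\le(n+1)(y/n-Q)+V_y+O(1).$$
Initially $y/n-Q\le\Delta_y$. By (S1), $Q$ decreases only at collisions, by $O(1)$ each time, and the relevant collisions have rate $O(V_y+1)$. Their number is w.o.p.
$$O(\lambda^{1-\eta/2}p)+\tilde O(T/p)=\tilde O(\lambda^{1-4\varepsilon}p).$$
Thus $\Delta_y$ never reaches $\lambda^{1-\varepsilon}p$, and (V1) follows.

Property (V2) follows from exponential and Poisson tail bounds. For (V3), consider the first time after each integer at which $V_y=0$. Any $\ell^2$ consecutive servers then contain $\Omega(\ell^2)$ customers, and w.o.p. one of them stays for three units of time.

For (V4), let $z$ be $y_1$ or a server in the zone. Start from a calm state and run for time $t$, stopping early if the state ceases to be calm. Let $\bar t$ be the expected running time, and let $U_v$ be the expected time spent with $V_z=v$.

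Regular departures raise $V_z$ by $1$ at rate $\lambda(1-p)+O(\lambda^{1-\varepsilon}p)$. Small arrivals lower it by $1$ at rate $\lambda$ when it is positive. All other jumps have size at most $2$, and their expected number is $O(\lambda^{1-\varepsilon}pt+\ell^2)$, because each large arrival affecting $V_z$ lowers $Y$. Dynkin's formula, applied to $V_z$ and to $\min\{V_z,v\}$, gives uniformly in $v\ge0$
$$U_v=p\bar t-p\sum_{0\le j<v}U_j+O\big(p(\lambda^{-\varepsilon}t+\nu)\big).\tag{3.4}$$

Take $t=\nu$. From any calm state, the expected time with $V_{y_1}\le\ell^3$ is $O(\ell^3p\nu)$. Twice this bound is exceeded with probability at most $1/2$. Applying the strong Markov property $\ell^2$ times proves (V4).

Call a departure in the zone *risky* if $V_{y_1}\le\ell^3$ just before it. The *parent* of a conversion is the last earlier departure that formed or enlarged its gap. The parent lies within distance $\ell^2$ of the conversion and, by (V1), within time $\ell^2/\lambda$. Since $V_{y_1}=0$ at a conversion in the zone, (V2) shows that *every parent is risky*. An *incident* is a departure that is risky or is a collision.

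An open gap must have been formed or enlarged within the last $\nu$ units of time. So a given server lies in an open gap only during $\tilde O(1)$ intervals of length $\nu$ per unit time. Consider a space-time rectangle in the zone, with sides at least $1$ and area $A$. By (V4), the integrated rates of events in it are
$$\tilde O(pA)\ \text{for incidents},\quad \tilde O(\nu A)\ \text{for collisions},\quad \tilde O(p\nu A)\ \text{for risky collisions}.\tag{3.5}$$

We use two standard facts about counting processes. The probability of $k$ occurrences while the integrated rate stays below $a$ is at most $a^k/k!$. The probability of distinct occurrences of two kinds, while their integrated rates stay below $a_1$ and $a_2$, is at most $2a_1a_2$. In particular, w.o.p.:

**(V5)** Every such rectangle contains $\tilde O(1+pA)$ incidents and $\tilde O(1+\nu A)$ collisions.

Let $\mathcal E$ be the event that (V1)–(V5) hold. Call the history up to a given time *good* if the conditional probability that $\mathcal E$ fails is at most the square root of its unconditional probability. By Markov's inequality, w.o.p. the history is good at every multiple of $\tau$ in $[-\tau,2T]$. Given a good history, we may continue to assume $\mathcal E$, and we may take $\bar t=(1-o(1))t$ in (3.4).

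## 4. The Trials

In this section we compare the contacts with a homogeneous random set of points.

Divide the servers within $2H$ of $y_0$ into *columns* of $n+1$ servers. Cover $[0,T]$ with consecutive *slabs* of duration $\tau$. A column and a slab determine a *cell*. The *core* of a slab omits its first and last $\tau^{2/3}$ units of time. Define $\zeta\in(0,1)$, $a$ and $\kappa$ by
$$\zeta+\zeta^{-1}=2+\beta,\qquad a=\frac{\zeta}{2(1-\zeta)}\,p\tau,\qquad \kappa=\frac{a}{(n+1)\tau}.$$

At most one large customer begins in a column $J$ at any time. Its departure is a *real trial* in $J$. When there is no such customer, we generate *dummy trials* in $J$ with an independent clock of rate $1$. Thus trials in $J$ always occur at rate $1$. A trial is *clean* if it occurs in a core and, just before it, no server within $D$ of $J$ is idle.

A clean real trial *succeeds* if the next event affecting the new gap is a conversion, and that conversion has its contact within the slab. A clean dummy trial succeeds with probability $\zeta^{V_z+1}/2$, decided by an independent coin, where $z$ is the left end of $J$.

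A cell is *marked* if it contains a successful trial. A contact is *explained* if it comes from a successful real trial, in which case its cell is marked. A cell is *bad* if it contains an unexplained contact, or an explained contact lying within distance $\ell^3\tau$ of another in the same slab.

Given a good history at the start of a slab, we shall show that, uniformly for its cells,
$$\Pr[\text{a given cell is marked}]=(1+o(1))a,\qquad \Pr[\text{two given cells are marked}]=\tilde O(a^2).\tag{4.1}$$
Given a good history at the start of the preceding slab, we shall show that
$$\Pr[\text{a given cell is bad}]\le a\tau^{-1/6}.\tag{4.2}$$

Call a time *dirty* for $J$ if $V_{y_1}\le\ell^3$ and, in addition, either the time is outside the cores or some server within $2D$ of $J$ is idle. We first prove that, under either conditioning,
$$\mathrm{Ex}[\text{dirty time for }J\text{ in the slab}]=O(p\tau^{4/5}).\tag{4.3}$$
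Times outside the core contribute $\tilde O(p\tau^{2/3})$ by (V4). Open gaps contribute $\tilde O(D\nu\tau)$. The event that an incident occurs in the slab within $30n\tau$ of $J$ has probability $\tilde O(p\tau^2)$, and so contributes $\tilde O(p^2\tau^3)$. It remains to treat splinters in the absence of such incidents.

Give each slot a clock of rate $1$, whose rings are departures when the slot is occupied. One unit of time into the slab, put a flag on every slot within $10n\tau$ of $J$. When a flagged slot rings, move its flag to the slot that followed it just before the ring, merging flags that meet. Stop this process if a collision or conversion occurs within $20n\tau$ of $J$, or if a flag leaves that range.

W.o.p. no flag moves more than $4n\tau$ during the slab. By (S2) and (S3), every loose slot between the first and last flags is flagged.

Consider two consecutive flags, other than the last two. Until one of them takes part in a merger, (S3) allows no birth between them, so their separation in slots is a simple symmetric random walk. If the separation is at most $k=\tau^{1/4}$, then with probability bounded away from zero one of them merges, or the process stops, within time $k^2$.

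Only $O(\tau/k)$ consecutive pairs are farther apart than $k$, and one merger is the first merger for at most four pairs. Let $F$ be the number of flags, taken to be zero after stopping. Then for some constant $c>0$,
$$\mathrm{Ex}[F(t+k^2)]\le(1-c)\,\mathrm{Ex}[F(t)]+O(\tau/k).$$
So $\mathrm{Ex}[F]=O(\tau^{3/4})$ at the start of the core.

Each flag advances at rate $1$, and so is within $3D$ of $J$ during an expected $O(D)$ unit intervals. Every splinter is followed by a loose slot. By (V4), splinters therefore contribute $\tilde O(pD\tau^{3/4})$. Our choice of $\varepsilon$ makes this $O(p\tau^{4/5})$, proving (4.3).

We turn to (4.1). Trials with $V_z>\ell^3$ contribute negligibly, by (V1) and (V2). A time in the core with $V_z\le\ell^3$ and $Y>0$ comes at most $\ell^2/\lambda$ after an irregular departure at which $V_z\le2\ell^3$. Irregular departures have rate $O(\lambda p)$, so by (3.4) such times have expected total length $\tilde O(p^2\tau)$.

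Now consider a clean real trial with $Y=0$ and $V_z=v\le\ell^3$. During the next $\ell^2/\lambda$ units of time, except with probability $O(p\ell^2)$, neither neighbor of the new gap departs and no irregular customer departs. With the same exceptional probability, the number of small customers that fit to the left of the gap can be coupled to a walk that steps in each direction at rate $\lambda$.

The gap receives a small customer if this walk steps from $0$ to $-1$ before the first large arrival. The probability $f(v)$ of this event is the bounded solution of
$$(2+\beta)f(v)=f(v-1)+f(v+1),\qquad f(-1)=1,$$
namely $\zeta^{v+1}$. The conversion leaves a splinter of length $1$. A contact follows if the right neighbor departs before the new customer, which has probability $1/2$. Thus the trial succeeds with probability $\zeta^{v+1}/2+O(p\ell^2)$.

Dummy trials have the same leading term by definition. By (3.4) and (4.3), the expected number of successes in the cell is
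$$\frac12\sum_{0\le v\le\ell^3}\zeta^{v+1}U_v+o(p\tau)=(1+o(1))a.$$
Trials in one cell with $V_{y_1}\le\ell^3$ have integrated rate $\tilde O(a)$. So two successes, in one given cell or in two, have probability $\tilde O(a^2)$. This proves (4.1).

For (4.2), consider the parent of the conversion behind a contact in $J$. If the parent is a clean trial, the contact is explained. The parent cannot be the departure of a small customer adjoining no idle server, since that leaves no wide gap. So an unexplained contact requires a departure within $O(\ell^2)$ of $J$ at a dirty time, in the slab or at most $\ell^2+1$ before it. By (4.3) and (V4), this has probability $\tilde O(p\tau^{4/5})$. The other kind of bad cell requires two incidents, and has probability $\tilde O(p\tau\cdot p\tau^2)$. This proves (4.2).

After a history that is not good, we instead mark cells independently with probability $a$, and declare no cell of the following slab bad. Then (4.1) and (4.2) hold for all histories, and w.o.p. nothing has been changed.

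## 5. The Chains

A *chain* is a sequence of cells in strictly increasing slabs and weakly increasing columns. Fix $0<\alpha<1/2$ and let $\lambda^{-3\varepsilon}\le\rho\le\lambda^{-\varepsilon}$. In this section we prove that two estimates hold w.o.p., uniformly in $\rho$, in the region covered by the cells.

First, every piece of a trail with displacement $X$ and duration $s$ satisfies
$$\#\{\text{contacts on it}\}\le(1+\alpha)(\rho X+\kappa s/\rho)+\tilde O(1).\tag{5.1}$$

Second, within distance $O(1/\rho)$ of every line of speed $\kappa/\rho^2$ there is a chain of marked cells, whose successive columns differ by at least two, such that in every time interval of length $s$
$$\#\{\text{cells of the chain}\}\ge2(1-\alpha)\kappa s/\rho-O(\ell^2).\tag{5.2}$$

Multiply distances by $\rho$ and times by $\kappa/\rho$. In these units a cell has width $w=(n+1)\rho$, height $h=\kappa\tau/\rho$ and area $a$. Both $w$ and $h$ tend to zero like powers of $\lambda$.

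Take a rectangle of fixed size and condition on the history at its start. It meets $O(1/h)$ slabs. By (4.1), the marks in each slab can be coupled to independent marks of probability $a$, with error $o(h)+\tilde O(h^2)$. Hence the marks in the rectangle converge to a unit-rate Poisson process, uniformly in the history.

We also need a crude bound. Count the choices of slabs and columns, and condition on successive slabs. For a rectangle of width $X$ and height $S$ this gives
$$\Pr[\text{some chain has }k\text{ marked cells}]\le\binom{X/w+k+1}{k}\binom{S/h+2}{k}(2a)^k\le\left(\frac{O\big((X+kw)(S+h)\big)}{k^2}\right)^k.\tag{5.3}$$

To prove (5.2), place squares of a large fixed side $K$ corner to corner along the line. In each square keep a longest chain with the required separation of columns, omitting cells within two columns or one slab of the boundary, and keeping at most $2K$ cells. By the theorem on increasing chains, its conditional mean length is at least $(2-\alpha)K$ when $K$, and then $\lambda$, are large. Azuma's inequality gives (5.2) w.o.p. It suffices to treat polynomially many lines and intervals.

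For (5.1), put $\alpha'=\alpha/4$. Divide time into blocks of height $K$, and space into intervals of width $\alpha'K$, rounding to whole cells. Let $N_k$ be the length of the longest marked chain in one block and $k$ consecutive intervals. We claim that, if $\theta$, then $K$, then $\lambda$ are taken large,
$$\sum_{k\ge1}\mathrm{Ex}\Big[\exp\Big(\theta\big(N_k/K-(1+2\alpha')(1+(k-1)\alpha')\big)\Big)\Big]\le1,\tag{5.4}$$
conditionally on the history at the start of the block.

Indeed, $N_k/K$ tends in probability to $2\sqrt{k\alpha'}\le1+k\alpha'$. So the limiting $k$-th term is at most $\exp(-\theta\alpha'(1+(k-1)\alpha'))$, and these sum to less than $1/2$ for large $\theta$. By (5.3), $\Pr[N_k\ge j]\le e^{-j}$ once $j$ exceeds a constant times $K\sqrt k$. This justifies passing to the limit in both the expectation and the sum.

Any chain of width $X$ and height $S$ is covered by taking $k_i$ consecutive intervals in the $i$-th block, starting with the last interval of the preceding block. Here $\sum_i(k_i-1)\alpha'K\le(1+o(1))X+O(K)$. Multiply (5.4) over successive blocks and apply Markov's inequality. W.o.p. every marked chain has at most
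$$(1+3\alpha')(X+S)+O(\ell^2)$$
cells.

For bad cells in slabs of one parity, (4.2) gives (5.3) with an extra factor $\tau^{-k/6}$. Taking $k=\tau^{-1/20}(X+S)+\ell^2$, we see that w.o.p. every bad chain has at most $2k$ cells.

By (V3) and (V5), a trail has $\tilde O(1)$ contacts in any slab, all within distance $\ell^3\tau$ of one another. If none is in a bad cell, there is at most one, and its cell is marked. Adding the bounds for marked and bad chains proves (5.1).

## 6. The Charge

Let $\mathcal G$ be the event that the maximum in (3.2) is at most $\lambda^{-3\eta/4}$ at time $0$. Its probability is $1-\tilde O(\lambda^{-\eta/4})$. Put $R=8^{1/\varepsilon}$. In this section we prove that on $\mathcal G$, apart from a negligible event,
$$C_t[u,v)\ge\lambda^{-2\varepsilon}(v-u)\tag{6.1}$$
whenever
$$T/3\le t\le T,\qquad y_0-3b\le v\le y_0,\qquad R\lambda^{7\varepsilon}\le v-u\le b.$$
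A run of large customers has charge at most $1$, so (6.1) excludes long runs.

Let $P(d,\rho,b',t)$ be the statement that $C_t[u,v)\ge\rho(v-u)$ whenever
$$y_0-b'\le v\le y_0\quad\text{and}\quad y_0-H+2\ell^2t\le u\le v-d.$$
Suppose that $\lambda^{-2\varepsilon}\le\rho\le\lambda^{-\varepsilon}$, $d\ge R\lambda^{7\varepsilon}$, $d\le4\kappa s/\rho^2\le4d$ and $s\le t\le T$. We shall show that
$$P(d,\rho,b',t-s)\quad\text{implies}\quad P(d/R,\ \rho/8,\ b'-5d,\ t).\tag{6.2}$$
The loss in density is the absolute factor $8$, however large $R$ is. This is why we needed matching constants in (5.1) and (5.2).

Apply Section 5 with $\alpha=1/(200R)$, once with $\rho_1=\rho/2$ and once with $\rho_2=\rho/4$. Take an interval $[u,v)$ as in the conclusion, and put $X=v-u\ge d/R$. Let $x(\cdot)$ be the trail of the first slot at or after $u$ at time $t$. For $i=1,2$, let $\gamma_i$ be the line of speed $\kappa/\rho_i^2$ that reaches $v$ at time $t$.

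Say that the trail *meets* $\gamma_i$ if $x\ge\gamma_i-D$ at some time in $[t-s,t]$. Let $t'$ be the last such time, or $t-s$ if there is none. Put $s'=t-t'$ and $e=\gamma_i(t')-x(t')$. Since $x$ is non-decreasing, $e=D$ if the trail meets the line.

We build the function $r$ of (2.1) from the chain along $\gamma_i$ given by (5.2). Omit $O(1)$ cells at each end, so that the rest lie within the period $[t',t]$ and between $\gamma_i(t')$ and $v-2n-2$. Start with $r(t')=\gamma_i(t')$. Just before a successful trial in each cell, move $r$ to $z'+n+1$, where $z'$ is the first server of a customer beginning in that column. For a real trial we use the departing large customer. For a dummy trial, cleanliness ensures that a small customer begins in the column, and we use that one.

By (5.2), successive cells are $O(\ell^2/\rho)=o(D)$ apart. So $r$ stays within $D/2$ of the line, and hence to the right of the trail. Every server that it crosses is busy, because the trials are clean.

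Each cell contributes at least $1$ to the gain. At a dummy trial, $r$ crosses the charge $+1$ at $z'+n$. After a real trial, the contact moves a slot from $r$ to $r-1$ within the same slab. Thus the gain is at least $2(1-\alpha)\kappa s'/\rho_i-\tilde O(1)$.

The trail has displacement $\kappa s'/\rho_i^2+e-X+O(1)$. By (5.1), the number of contacts on it is at most
$$(1+\alpha)\big(2\kappa s'/\rho_i+\rho_i(e-X)\big)+\tilde O(1).$$
By (V5) and (3.3), the number of collisions in (2.1) is $\tilde O(1+\nu T(d+e))=o(\rho(d+e))$. We also have $D=o(\rho d)$ and
$$4\alpha\kappa s/\rho_i\le16\alpha\rho d\le\rho X/12.$$
Substituting in (2.1) yields
$$C_t[u,v)\ge C_{t'}[x(t'),\gamma_i(t'))-(1+\alpha)\rho_ie+\rho_iX-\rho X/12-o(\rho(d+e)).\tag{6.3}$$

If the trail meets $\gamma_2$, use (6.3) with $i=2$. Then $e=D$, the first term on the right is at least $-O(D)$, and
$$C_t[u,v)\ge(1/4-1/12-o(1))\rho X\ge\rho X/8.$$

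If the trail does not meet $\gamma_2$, it does not meet $\gamma_1$ either, since $\gamma_1$ lies to the right of $\gamma_2$. Use (6.3) with $i=1$. Now $t'=t-s$, and $e\ge\gamma_1(t')-\gamma_2(t')\ge3d$. Moreover $\gamma_1(t')\ge v-4d$, and $x(t')\ge u-2\ell^2s$ by (V3). The hypothesis of (6.2) therefore bounds the first term below by $\rho e$, up to rounding. This outweighs the other terms containing $e$, and again $C_t[u,v)\ge\rho X/8$. This proves (6.2).

To start the iteration, put $d_0=\kappa T\lambda^{2\varepsilon}$. Then $d_0\ge R\lambda^{7\varepsilon}$, $d_0=o(b)$ and $b/d_0=O(\lambda^{\eta/2})$. Counting slots gives
$$C_t[u,v)\ge(v-u)/n-O(\delta_t[u,v)+1).$$
On $\mathcal G$, every interval occurring in $P(d_0,\lambda^{-\varepsilon},4b,0)$ has $\delta_0[u,v)=O(\lambda^{-\eta/4})(v-u)$. So that statement holds.

Apply (6.2) repeatedly until $d<R\lambda^{7\varepsilon}$. There are at most $\ell/\log R$ steps, so $\rho$ remains at least $\lambda^{-2\varepsilon}$. The parameter $b'$ falls by only $O(d_0)$. The first step may take any time in $[T/4,T]$, and the others can be completed in total time less than $T/100$. This proves (6.1).

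## 7. The Balance

In this section we show that many more slots die in $B=[y_0-2b,y_0-b)$ during $[T/2,T]$ than can be replaced. This will refute (3.1).

We first prove that
$$\mathrm{Ex}[\text{deaths};\ \mathcal G]=\Omega(\lambda^{-4\varepsilon}b).\tag{7.1}$$
Call a customer *exposed* if it is the second of four abutting small customers in $B$. There are at least $b/n-O(\delta_t(B)+1)$ exposed customers. By (3.4), the expected fraction of time with $V_{y_1}<1/4p$ is at most $1/3$. Hence, by (3.2), the expected number of departures of exposed customers during $[T/2,T-1]$ with $V_{y_1}\ge1/4p$ is $\Omega(bT)$.

After such a departure, consider a period of length $c/\lambda p^2$, where $c$ is a small constant. Over this period, regular departures and small arrivals give $V_{y_1}$ a drift of size $O(c/p)$ and a martingale part of variance $O(c/p^2)$, as long as it stays positive. The other jumps have expected total size $o(1/p)$. By the inequalities of Doob and Markov, $V_{y_1}$ stays positive with probability at least $3/4$. In that case no small customer reaches the new gap, which is too short for a large one.

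Thus the gap and the other three customers remain undisturbed for an expected time $\Omega(1/\lambda p^2)$. During this time the third customer departs at rate $1$. Its departure forms a gap of length $2n$, with one slot in place of two. These deaths are distinct, so the expected number of deaths is
$$\Omega(bT/\lambda p^2)=\Omega(\lambda^{-4\varepsilon}b).$$
By (V5) there are w.o.p. only $\tilde O(\lambda^{-4\varepsilon}b)$ deaths. Removing the complement of $\mathcal G$, which has probability $\tilde O(\lambda^{-\eta/4})$, leaves (7.1).

From now on assume (6.1), and put $\Lambda=\lambda^{8\varepsilon}$. The *past of radius* $r$ of a point $(z,t)$ is the rectangle $[z-r,z+r]\times[t-r,t]$. We claim that, at points within $O(\Lambda)$ of $B\times[T/2,T]$,
$$\text{every loose slot has an incident in its past of radius }\Lambda.\tag{7.2}$$

Suppose not. Then there is no collision, conversion or contact in the past of radius $\Lambda/2$. A loose slot there received its customer within the last $\ell^2$ units of time, and had no slack then. By (S2) and (S3), it has since become loose through a departure from a loose predecessor. In particular, its present predecessor has moved or been born within the last $\ell^2$ units of time.

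Start a trail at the slot whose departure made the given slot loose, just after that departure. Every switch of this trail occurs at a departure from a loose slot, and takes the trail to that slot's predecessor. By the preceding paragraph, successive switches are at most $\ell^2$ apart in time. So within time $\tilde O(\lambda^{7\varepsilon})$ the trail retreats a distance of at least $R\lambda^{7\varepsilon}$. Stop when this first happens, and apply (2.1) with $r$ fixed at the starting position. The interval traversed had charge $O(1)$ at the earlier time, contrary to (6.1). This proves (7.2).

We next claim that the past of radius $5n\Lambda$ of every birth contains
$$n\text{ incidents,}\quad\text{or a collision and another incident,}\quad\text{or a risky collision.}\tag{7.3}$$

Suppose not. There are then fewer than $n$ incidents. So for one of the radii $(4j+2)\Lambda$, with $0\le j<n$, no incident lies at distance less than $2\Lambda$ from the sides or the initial edge of the corresponding past. By (7.2), this rectangle starts with no slack, and none enters through its sides. Each of its open gaps initially has one slot, since a gap with more would require a collision or a birth within the preceding time $\nu$. Two cases remain.

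In the first case there is no collision. Until the first birth in the rectangle, every open gap has one slot, and distinct conversions have distinct parents. By (S2)–(S4), the total slack grows only at conversions, by $1$ each time, and the first birth requires $n$ conversions. Their parents are $n$ incidents, a contradiction.

In the second case the only incident is a collision that is not risky, so there are no conversions. Before the collision there is no slack. The collision therefore joins some number $j$ of slots into a gap of length at most $j(n+1)$, which causes no birth. Afterward the total slack is at most $n-1$ and cannot grow, so by (S3) there is no later birth either. This proves (7.3).

Tile $B\times[T/2,T]$ by squares of side $\Lambda$. By (3.5), one of the configurations (7.3) occurs near a given square with probability $\tilde O(\Lambda^{2n}(p^n+p\nu))$. By (V2), a square contains $\tilde O(\Lambda^2)$ births. Using (3.3) and $p\le\lambda^{-\eta}$, we obtain
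$$\mathrm{Ex}[\text{births};\ \mathcal G]=\tilde O\big(\Lambda^{2n}(p^n+p\nu)bT\big)=\tilde O\big(\lambda^{16n\varepsilon-\eta}\lambda^{-4\varepsilon}b\big).\tag{7.4}$$

A slot moves only at a collision, a conversion or a departure from a loose slot. So by (7.2), every crossing of an end of $B$ by a slot has an incident in its past of radius $2\Lambda$. Hence
$$\mathrm{Ex}[\text{crossings};\ \mathcal G]=\tilde O(\Lambda^2pT)=\tilde O(\lambda^{16\varepsilon-\eta/2}b).\tag{7.5}$$

Finally, the number of slots in $B$ at time $t$ is $b/n+O(\delta_t(B)+1)$. Therefore
$$\text{deaths}\le\text{births}+\text{crossings}+O\big(\delta_{T/2}(B)+\delta_T(B)+1\big).$$
Since $\varepsilon=\eta/(100n)$, estimates (3.2), (7.4) and (7.5) show that the right side has expectation $o(\lambda^{-4\varepsilon}b)$ on $\mathcal G$. This contradicts (7.1). Thus (3.1) fails for all large $\lambda$. As $\eta$ may be arbitrarily small, (1.5) is proved.

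## 8. The Moments and the Waste

In this section we return to the unconditioned equilibrium and deduce the theorem from (1.5).

Small customers enter and leave $[0,y)$ at equal rates, so $\lambda\Pr[L\le y]=\mathrm{Ex}[M_y]$. Equivalently,
$$\Pr[L>y]=1-\frac{y}{n\lambda}+\frac{\mathrm{Ex}[\Delta_y]}{\lambda}.\tag{8.1}$$
We have $\Delta_y\ge0$ for all $y$, and $\Delta_y\ge\Delta-1$ for $y\ge n\lfloor\lambda\rfloor$. Taking $y=n\lambda$ gives (1.3). Integrating (8.1) against $my^{m-1}$ gives
$$\mathrm{Ex}[L^m]\ge\frac{(n\lambda)^m}{m+1}+m(n\lambda)^{m-1}\,\frac{n(\mathrm{Ex}[\Delta]-1)^2}{2\lambda},$$
which is (1.4).

For (1.2) we shall prove that
$$\mathrm{Ex}[\Delta^2]=O\big(\lambda(\mathrm{Ex}[W]+1)\big).\tag{8.2}$$
Let $y=n\lfloor\lambda\rfloor$ and $M=M_y$, and let $\mathcal F$ be the event $V_y=0$. Equating the rates of transition between $M=j$ and $M=j+1$ gives
$$\lambda\Pr[M=j,\ \text{not }\mathcal F]=(j+1)\Pr[M=j+1].$$
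Multiply by $\lfloor\lambda\rfloor-j$ and sum over $j$. The result is
$$\lambda\,\mathrm{Ex}[\Delta;\ \mathcal F]=\mathrm{Ex}[(\lambda-M)\Delta]-\mathrm{Ex}[M]\ge\mathrm{Ex}[\Delta^2]-\lambda.\tag{8.3}$$

Let $Z$ count the large customers in $[0,y)$ that adjoin no idle server. Then $\Delta=O(Z+W+1)$. Let $\mathcal H$ be the event that the first open gap has length exactly $n+1$ and lies in $[0,y)$. The system passes from $\mathcal F$ into $\mathcal H$ at rate at least $Z$, and leaves $\mathcal H$ at rate $O(\lambda)$. Hence
$$\mathrm{Ex}[Z;\ \mathcal F]=O(\lambda\Pr[\mathcal H]).$$

On $\mathcal H$, a small arrival creates a gap of length $1$ in $[0,y)$. Since $n\ge2$, such a gap disappears only when one of its two neighbors departs. Hence
$$\lambda\Pr[\mathcal H]\le2\,\mathrm{Ex}[W].$$
Together these give $\mathrm{Ex}[\Delta;\ \mathcal F]=O(\mathrm{Ex}[W]+1)$, and (8.3) yields (8.2). Since $\mathrm{Ex}[\Delta^2]\ge\mathrm{Ex}[\Delta]^2$, estimates (1.5) and (8.2) give (1.2). This completes the proof of the theorem.

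## 9. Conclusion

With request sizes $n$ and $n+1$, first fit fails to sort at least $\lambda^{(n+1)/(n+2)-o(1)}$ customers on average, and wastes at least $\lambda^{n/(n+2)-o(1)}$ servers. The heuristic of Section 1 suggests that the exponents in (1.2)–(1.5) are exact, but we have not proved matching upper bounds.

For general sizes $s_1<s_2\le3s_1/2$, the same heuristic suggests replacing $n$ in the exponents by $\lceil s_1/(s_2-s_1)\rceil$. Our theorem covers, by a change of scale, the case in which $s_2-s_1$ divides $s_1$. In other cases a very short splinter can pass a small customer without any conversion, so that (2.1) would need an additional term.
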